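\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newcommand{\oyy}{\Omega_{yy}}
\newcommand{\oyx}{\Omega_{yx}}
\newcommand{\oyxt}{\Omega_{yx}^{\, t}}
\newcommand{\oyyi}{\Omega_{yy}^{-1}}
\newcommand{\oyys}{\Omega_{yy}^{*}}
\newcommand{\oyxs}{\Omega_{yx}^{*}}
\newcommand{\oyxts}{\Omega_{yx}^{*\, t}}
\newcommand{\sxxs}{\Sigma_{xx}^{*}}
\newcommand{\syys}{\Sigma_{yy}^{*}}
\newcommand{\syxs}{\Sigma_{yx}^{*}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\wht}{\widehat{\theta}}
\newcommand{\varx}{S^{(n)}_{xx}}
\newcommand{\vary}{S^{(n)}_{yy}}
\newcommand{\covyx}{S^{(n)}_{yx}}
\newcommand{\dyy}{\delta_{yy}}
\newcommand{\dyx}{\delta_{yx}}
\newcommand{\tr}{\textnormal{tr}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
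\newcommand{\llangle}{\langle\!\langle}
\newcommand{\rrangle}{\rangle\!\rangle}
\newcommand{\omli}{\underline{\omega}_{L}}
\newcommand{\omls}{\overline{\omega}_{L}}
\newcommand{\omss}{\overline{\omega}_{S}}
\newcommand{\gam}{\gamma_{r,\eta,\beta,p}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\hsp}{\hspace{0.5cm}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[An elementary proof for the partial graphical model]{An elementary proof of the error bound for the partial graphical model with a structural prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

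\begin{abstract}
This paper gives a short proof of the theorem of Okome Obiang, J\'ez\'equel and Pro\"ia on the estimation error in a partial Gaussian graphical model with a structural penalty. After replacing the penalty by a tangent and completing a square, we obtain a lower bound on the objective that is valid on the whole parameter space. The Hessian, the local study around the true parameter and the restricted isometry property are no longer needed, and the only result that we import is the tail bound of a chi-square variable. The constants are explicit and free of the factor $p^{\, \beta-1}$. We also correct three slips in the original constants, and an example shows that each correction is necessary.
\end{abstract}

\maketitle

\section{Introduction}
\label{SecIntro}

Our subject is the accuracy with which direct links between many predictors and a few responses can be estimated, when these links are sparse and are expected to follow a known pattern. Okome Obiang \textit{et al.} \cite{OJP21} encode the pattern in a generalized Gaussian prior, and their main result (Thm. 2.1) bounds the error of the resulting penalized estimator with high probability. The rate is that of the Lasso, but the proof is much heavier than for the Lasso, because the loss is not quadratic and its curvature is studied locally. We show that a linear change of variable makes this study unnecessary. We first fix some notation, mostly that of \cite{OJP21}, and then recall the model and the earlier work.

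\subsection{Notation}

Given a vector or a matrix $A$, we write $\vert A \vert_1$, $\vert A \vert_2$ and $\vert A \vert_{\infty}$ for its entrywise norms, and $\vert A \vert_1^{-}$ for the $\ell_1$ norm of its off-diagonal part. The Frobenius and spectral norms are $\Vert A \Vert_{F}$ and $\Vert A \Vert_2$, and $\llangle A, B \rrangle = \tr(A^{t} B)$. Keeping the entries of $A$ indexed by $C$ and cancelling the others gives $[A]_{C}$. The sets $\dS_{+}^{\, d}$ and $\dS_{++}^{\, d}$ consist of the symmetric $d \times d$ matrices that are positive semi-definite and positive definite, and $e_1, \hdots, e_{p}$ is the canonical basis of $\dR^{p}$. Statements of \cite{OJP21}, \cite{Oliveira13} and \cite{YuanZhang14} are numbered as in the arXiv versions.

\subsection{The partial graphical model}

Let $(Y_{i}, X_{i}) \in \dR^{q} \times \dR^{p}$, $1 \leq i \leq n$, be independent $\cN(0, \Sigma^{*})$ vectors, with empirical second moments $\vary$, $\covyx$ and $\varx$. The parameter of interest $\ts = (\oyys, \oyxs)$ is made of the first $q$ rows of the inverse of $\Sigma^{*}$, and its block $\oyxs$ carries the direct links. If we set
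\begin{equation*}
R = (\oyys)^{-1} \hsp \text{and} \hsp M = R\, \oyxs,
\end{equation*}
then $E_{i} = Y_{i} + M X_{i}$ is $\cN(0, R)$ and independent of $X_{i}$, so that
\begin{equation}
\label{Blocks}
\syxs = -M\, \sxxs \hsp \text{and} \hsp \syys = R + M\, \sxxs\, M^{t}.
\end{equation}
For a structure matrix $L \in \dS_{++}^{\, p}$ and a shape parameter $\beta \geq 1$, the estimator $\wht$ of \cite{OJP21} minimizes
\begin{equation}
\label{Obj}
L_{n}(\theta) = F_{n}(\theta) + \lambda\, \vert \oyy \vert_1^{-} + \mu\, \vert \oyx \vert_1
\end{equation}
over $\theta = (\oyy, \oyx) \in \Theta = \dS_{++}^{\, q} \times \dR^{q \times p}$ where, with $\Phi(\theta) = \oyxt\, \oyyi\, \oyx$,
\begin{equation*}
F_{n}(\theta) = -\ln \det(\oyy) + \llangle \vary, \oyy \rrangle + 2\, \llangle \covyx, \oyx \rrangle + \llangle \varx, \Phi(\theta) \rrangle + \eta\, \llangle L, \Phi(\theta) \rrangle^{\beta}.
\end{equation*}

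The model with $\eta = 0$ goes back to Sohn and Kim \cite{SohnKim12} and to Yuan and Zhang \cite{YuanZhang14}, and the structural term with $\beta = 1$ to Chiquet \textit{et al.} \cite{ChiquetEtAl17}. The error bound for $\eta = 0$ is proved in \cite{YuanZhang14} through local restricted strong convexity. The argument of \cite{OJP21}, which is the only one we know for \eqref{Obj}, extends this method. It computes the second derivative of $F_{n}$ along a segment, controls the cross terms and several eigenvalues uniformly near $\ts$, and uses convexity to confine $\wht$ to that neighborhood. It takes twelve lemmas, two of which rely on \cite{YuanZhang14} for the restricted isometry property, its consequences on a cone and the size of the noise. More recently, Zhu \cite{Zhu20} has studied the same likelihood under non-convex penalties, and Zhao and Feng \cite{ZhaoFeng26} have shown, for algorithmic purposes, that it is self-concordant.

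Several of our ingredients are borrowed, although we prove them all. The treatment of the $\ell_1$ penalties is the usual one, see Negahban \textit{et al.} \cite{NegahbanEtAl12} or Lem. 5.9 of \cite{OJP21}. Our bound on the log-determinant is a variant of those of Rothman \textit{et al.} \cite{RothmanEtAl08} and of Loh and Wainwright \cite{LohWainwright15}, and the square that we complete is the one behind the Schur complement (see \textit{e.g.} App. A.5.5 of \cite{BoydVandenberghe04}). The noise is handled by polarization, as in Ravikumar \textit{et al.} \cite{RavikumarEtAl11}. Our lower bound on $\varx$ has the form of the one of Raskutti \textit{et al.} \cite{RaskuttiEtAl10}. We derive it from the averaging argument, inspired by Maurey's empirical method, by which Oliveira proves his transfer principle (Lem. 5.1 of \cite{Oliveira13}). What we add is to run the whole analysis in the variable $\oyx - \oyy M$. It absorbs the cross terms exactly, and it coincides with the estimation error on the inactive predictors, which is all that the sparsity argument requires.

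\subsection{Organization of the paper}

Our purpose is twofold:
\begin{enumerate}
\item Prove the theorem of \cite{OJP21} from the chi-square tail bound alone.
\item Settle the values of the constants with which it holds.
\end{enumerate}
The theorem is stated in Section \ref{SecMain}, and Section \ref{SecEx} describes the example related to the constants. Section \ref{SecConclu} concludes. The proof of the theorem occupies Sections \ref{SecProProb} and \ref{SecProThm}, and the rest of Section \ref{SecPro} only deals with the constants of \cite{OJP21}, which are listed in the Appendix.

\section{An upper bound on the estimation error}
\label{SecMain}

Let $S$ be the support of $\ts$ and $\bar{S}$ its complement. We work under the hypothesis of \cite{OJP21},
\begin{equation}
\label{H1}\tag{H$_1$}
\sxxs \in \dS^{\, p}_{++}, \hsp \oyys \in \dS^{\, q}_{++}, \hsp \oyxs \neq 0 \hsp \text{and} \hsp \oyxs\, L\, \oyxts \in \dS_{++}^{\, q}.
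\end{equation}
The noise is measured by $h_{a} = \vert A_{n} \vert_{\infty}$ and $h_{b} = \vert B_{n} \vert_{\infty}$ where, in view of \eqref{Blocks},
\begin{equation}
\label{MatAB}
\begin{aligned}
A_{n} &= (\vary - \syys) - M (\varx - \sxxs) M^{t} = \vary - R - M \varx M^{t}, \\
B_{n} &= 2\, (\covyx - \syxs) + 2\, M (\varx - \sxxs) = 2\, (\covyx + M \varx).
\end{aligned}
\end{equation}
With $s_{L} = \llangle L, \Phi(\ts) \rrangle$, we use throughout the abbreviations
\begin{equation*}
\omega = \lmax(\oyys), \hsp \sigma = \lmin(\sxxs) \hsp \text{and} \hsp \tau = \eta \beta\, s_{L}^{\, \beta-1}.
\end{equation*}
The variance and curvature constants that come out of our proof are
\begin{equation}
\label{CstNew}
m_0 = \vert \diag(\Sigma^{*}) \vert_{\infty} \hsp \text{and} \hsp \gamma_0 = \frac{1}{\omega}\, \min\left\{ \frac{1}{8\, \Vert R^{1/2}\, \ts \Vert_2^2},\ \frac{\sigma}{6} + \frac{\tau\, \lmin(L)}{2} \right\}.
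\end{equation}
In order to cover the constants of \cite{OJP21} as well, we state the result for any $m, \gamma > 0$ such that
\begin{equation}
\label{Ratio}
\frac{m}{\gamma}\, \geq\, \frac{m_0}{\gamma_0}.
\end{equation}
The quantities $\ell_{a}$, $\ell_{b}$, $s_{\alpha}$, $c_{\lambda, \mu}$ and $r^{*}$ below are exactly those of \cite{OJP21}, see \eqref{CstL}--\eqref{CstR}.

\begin{thm}
\label{ThmMain}
Assume \eqref{H1} and $\beta \geq 1$. Given $d_{\lambda} > c_{\lambda} > 1$, $d_{\mu} > c_{\mu} > 1$ and $e_{\lambda}, e_{\mu} > 0$, let $\Lambda$ be the set of $(\lambda, \mu, \eta)$ such that $c_{\lambda} h_{a} \leq \lambda \leq d_{\lambda} h_{a}$, $c_{\mu} h_{b} \leq \mu \leq d_{\mu} h_{b}$ and
\begin{equation*}
0\, \leq\, \eta\, \leq\, \overline{\eta} = \frac{1}{\beta\, s_{L}^{\, \beta-1}}\, \min\left\{ \frac{(c_{\lambda}-1)\, \lambda}{c_{\lambda}\, \ell_{a}},\, \frac{(c_{\mu}-1)\, \mu}{c_{\mu}\, \ell_{b}},\, \frac{e_{\lambda}\, h_{a}}{\ell_{a}},\, \frac{e_{\mu}\, h_{b}}{\ell_{b}} \right\}.
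\end{equation*}
Let $b_1 = 1024$, $b_2 = 1/128$, $0 < b_3 < 1$ and $x_0 = \ln(10 (p+q)^2) - \ln(b_3)$. With probability at least $1 - \de^{-b_2 n} - b_3$, the following holds for all $(\lambda, \mu, \eta) \in \Lambda$ and all $(m, \gamma)$ satisfying \eqref{Ratio}. If
\begin{equation}
\label{NbObs}
n\, >\, n_0 = \max\left\{ \frac{x_0\, c_{\lambda, \mu}^2\, \vert S \vert\, (16\, m)^2}{r^{*\, 2}\, \gamma^2},\ b_1\, (q + \lceil s_{\alpha} \rceil \ln(p+q)),\ x_0 \right\},
\end{equation}
then $L_{n}$ attains its minimum on $\Theta$, and every minimizer $\wht$ satisfies
\begin{equation}
\label{Bound}
\Vert \wht - \ts \Vert_{F}\, \leq\, \rho_{n} = \frac{16\, m\, c_{\lambda, \mu} \sqrt{\vert S \vert}}{\gamma}\, \sqrt{\frac{x_0}{n}}.
\end{equation}
\end{thm}
\begin{proof}
See Sections \ref{SecProProb} and \ref{SecProThm}.
\end{proof}

Thm. 2.1 of \cite{OJP21} is this statement for the pair $(m, \gamma) = (m^{*}, \gam)$ recalled in \eqref{CstM} and \eqref{CstGam}, with unspecified absolute constants $b_1$ and $b_2$. The value of $\gam$ depends on two auxiliary numbers $\epsilon_{S}, \epsilon_{L} > 0$ through three coefficients $a_1$, $a_2$ and $a_3$. These numbers are said there to be ``well-chosen'', and the only requirement made in the proof is $a_1 > 0$, in which case we call $(\epsilon_{S}, \epsilon_{L})$ \textit{admissible}. To reach every admissible pair, three slips must be corrected.
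\begin{enumerate}[label=(C\arabic*)]
\item In $m^{*}$, the term $\vert \diag(\sxxs) \vert_{\infty}$ should be $\vert \diag(\Sigma^{*}) \vert_{\infty}$, as it is in Prop. 4 of \cite{YuanZhang14} from which this constant is taken.
\item In $\gam$, the coefficients $a_2$ and $a_3$ should be exchanged. They get swapped in the last display of the proof of Lem. 5.10 of \cite{OJP21}.
\item In $a_3$, the factor $p\, \omli$ should be $q\, \omli$, since it bounds from below the trace of a $q \times q$ matrix (Lem. 5.8 of \cite{OJP21}).
\end{enumerate}

\begin{prop}
\label{PropCst}
Assume \eqref{H1} and $\beta \geq 1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item With \textnormal{(C1)--(C3)}, the pair $(m^{*}, \gam)$ satisfies \eqref{Ratio} for every admissible $(\epsilon_{S}, \epsilon_{L})$.
\item With the constants as printed in \cite{OJP21}, every admissible $(\epsilon_{S}, \epsilon_{L})$ either gives \eqref{Ratio} or can be scaled down so as to give equality in \eqref{Ratio}.
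\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{SecProCst}.
\end{proof}

We thus obtain the theorem of \cite{OJP21} as printed for well-chosen $(\epsilon_{S}, \epsilon_{L})$, and its corrected form for all admissible $(\epsilon_{S}, \epsilon_{L})$. The remaining reading, with the printed constants and an arbitrary admissible pair, is false, as Section \ref{SecEx} shows.

\begin{rem}[Random threshold]
The set $\Lambda$ depends on the sample, and so does $n_0$. This is why the condition $n > n_0$ is placed inside the event, which will not depend on $(\lambda, \mu, \eta)$. At the endpoint $\eta = \overline{\eta}$, the denominator of $\alpha$ in \eqref{CstAlpha} may vanish. Then $n_0 = +\infty$ and nothing is claimed, here or in \cite{OJP21}.
\end{rem}

\begin{rem}[Role of the shape parameter]
Setting $\tau = 0$ in \eqref{CstNew} gives a lower bound on $\gamma_0$ that involves neither $\beta$ nor $L$. The factor $p^{\, \beta-1}$, which leads Rem. 2.3 of \cite{OJP21} to recommend $\beta$ close to 1, is therefore not needed in the error bound. Note also that $r^{*}$ is only used through $r^{*} \leq \lmin(\oyys)/2$, so it may be replaced by this larger value.
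\end{rem}

\section{An example related to the constants}
\label{SecEx}

Consider one response and one direct link, with $p = n$ predictors of variance $0 < \sigma \leq 1$,
\begin{equation*}
q = 1, \hsp \oyys = 1, \hsp \oyxs = e_1^{\, t}, \hsp \sxxs = \sigma I_{p}, \hsp L = I_{p} \hsp \text{and} \hsp \beta = 2.
\end{equation*}
Take $(\lambda, \mu, \eta) = (2 h_{a}, 2 h_{b}, 1/n)$, together with $c_{\lambda} = c_{\mu} = 2$, $d_{\lambda} = d_{\mu} = 3$, $e_{\lambda} = e_{\mu} = 1$, $b_3 = 1/2$ and $\epsilon_{S} = \epsilon_{L} = 1/100$. The predictors carry less and less information as $\sigma$ decreases, so a valid bound has to deteriorate. Each of the three slips prevents it from doing so.

\begin{prop}
\label{PropEx}
In this example, $(\epsilon_{S}, \epsilon_{L})$ is admissible. Let $(m, \gamma) = (m^{*}, \gam)$, with at least one of \textnormal{(C1)--(C3)} omitted. If $\sigma$ is small enough then, whatever $b_1 > 0$, with probability tending to 1 as $n \rightarrow +\infty$ we have $(\lambda, \mu, \eta) \in \Lambda$ and $n > n_0$, while no minimizer satisfies \eqref{Bound}.
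\end{prop}
\begin{proof}
See Section \ref{SecProEx}.
\end{proof}

\section{Conclusion}
\label{SecConclu}

The estimator of \cite{OJP21} can be analyzed with hardly more effort than the Lasso. For the purpose of a lower bound on the objective, the structural penalty amounts to adding $\tau L$ to the sample covariance of the predictors, and the curvature is then carried by two non-negative terms that can be treated separately. The condition $\beta \geq 1$ enters the proof of the theorem only through a tangent inequality. This inequality is reversed for $\beta < 1$, so the Laplace prior $\beta = 1/2$, left open in \cite{OJP21}, is not covered by our argument either.

\section{Technical proofs}
\label{SecPro}

The first part provides the two events on which we work. The second one is deterministic and completes the proof of the theorem. The last two parts establish the propositions.

\subsection{Probabilistic bounds}
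\label{SecProProb}

By Lem. 1 of Laurent and Massart \cite{LaurentMassart00}, if $T$ is chi-square with $n$ degrees of freedom and $x > 0$, each of the events $\{ T - n \geq 2 \sqrt{n x} + 2x \}$ and $\{ n - T \geq 2 \sqrt{n x} \}$ has probability at most $\de^{-x}$. Hence, for independent copies $U_{i}$ of a centered Gaussian variable $U$ and for $0 < x \leq n$,
\begin{equation}
\label{Chi}
\dP\left( \bigg\vert \frac{1}{n} \sum_{i=1}^{n} U_{i}^2 - \Var(U) \bigg\vert > 4\, \Var(U) \sqrt{\frac{x}{n}} \right) \leq\, 2\, \de^{-x}.
\end{equation}

\begin{lem}
\label{LemNoise}
If $n \geq x_0$, then $\max\{ h_{a}, h_{b} \} \leq 8\, m_0 \sqrt{x_0/n}$ with probability at least $1 - b_3$.
\end{lem}
\begin{proof}
Let $(U, V)$ be a centered Gaussian pair with variances at most $m_0$. We have $4\, U V = (U+V)^2 - (U-V)^2$ and $\Var(U+V) + \Var(U-V) \leq 4\, m_0$. So by \eqref{Chi}, the empirical mean of $U V$ is within $4\, m_0 \sqrt{x_0/n}$ of its expectation, except with probability $4\, \de^{-x_0}$. By \eqref{Blocks}, the coordinates of $X_{i}$, $Y_{i}$, $M X_{i}$ and $E_{i}$ all have variance at most $m_0$. The bound therefore applies to each entry of
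\begin{equation*}
\vary - \syys, \hsp M (\varx - \sxxs) M^{t} \hsp \text{and} \hsp \frac{B_{n}}{2} = \frac{1}{n} \sum_{i=1}^{n} E_{i}\, X_{i}^{t}.
\end{equation*}
There are $2 q^2 + pq \leq 2 (p+q)^2$ entries in all, and $8 (p+q)^2\, \de^{-x_0} \leq b_3$.
\end{proof}

\begin{lem}
\label{LemDesign}
Let $k = \lfloor n/(256 \ln(p+q)) \rfloor$. If $k \geq 2$ then, with probability at least $1 - \de^{-n/128}$,
\begin{equation}
\label{Design}
\forall\, v \in \dR^{p}, \hsp v^{t}\, \varx\, v\, \geq\, \frac{\sigma}{2}\, \vert v \vert_2^2 - \frac{\lmax(\sxxs)}{k-1}\, \vert v \vert_1^2.
\end{equation}
\end{lem}
\begin{proof}
Let $D = \varx - \frac{1}{2}\, \sxxs$. At most $(2p)^{k}$ vectors $z$ are sums of $k$ terms taken from $\{ \pm e_1, \hdots, \pm e_{p} \}$, repetitions being allowed. By \eqref{Chi} with $U_{i} = z^{t} X_{i}$ and $x = n/64$, they all satisfy
\begin{equation*}
0\, \leq\, z^{t} D z\, \leq\, z^{t}\, \sxxs\, z,
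\end{equation*}
except with probability $2\, (2p)^{k}\, \de^{-n/64} \leq (p+q)^{2k}\, \de^{-n/64} \leq \de^{-n/128}$. Fix a sample for which this holds. The choice $z = k\, e_{j}$ shows that $D_{jj} \leq \lmax(\sxxs)$. By homogeneity, we may suppose that $\vert v \vert_1 = 1$. Let $Z$ be the sum of $k$ independent random vectors, each equal to $\textnormal{sign}(v_{j})\, e_{j}$ with probability $\vert v_{j} \vert$, and hence of mean $v$. Averaging over $Z$ only,
\begin{equation*}
0\, \leq\, \dE[ Z^{t} D Z ] = k (k-1)\, v^{t} D v + k \sum_{j=1}^{p} \vert v_{j} \vert\, D_{jj}\, \leq\, k (k-1)\, v^{t} D v + k\, \lmax(\sxxs),
\end{equation*}
and \eqref{Design} follows.
\end{proof}

\subsection{Theoretical guarantees}
\label{SecProThm}

For $\theta \in \Theta$, write $\delta = \theta - \ts = (\dyy, \dyx)$ and let
\begin{equation*}
W = \oyx - \oyy M = \dyx - \dyy M.
\end{equation*}
With $K = \varx + \tau L \in \dS_{+}^{\, p}$, the curvature of the objective will be measured by
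\begin{equation*}
Q = \frac{1}{2}\, \Vert \dyy\, R^{1/2} \Vert_{F}^2 + \tr(W K W^{t})\, \geq\, 0.
\end{equation*}
There are two steps:
\begin{itemize}[label=$\rightarrow$]
\item (Lemma \ref{LemBasic}) Bound $Q$ from above whenever $L_{n}(\theta) \leq L_{n}(\ts)$.
\item (Lemma \ref{LemCurv}) Bound $Q$ from below by a multiple of $\Vert \delta \Vert_{F}^2$.
\end{itemize}
In both of them $(\lambda, \mu, \eta) \in \Lambda$, and $\underline{c}$, $\overline{c}$ and $\alpha = \overline{c}/\underline{c} \geq 1$ are given in \eqref{CstC} and \eqref{CstAlpha}.

\begin{lem}
\label{LemBasic}
If $\theta \in \Theta$ and $L_{n}(\theta) \leq L_{n}(\ts)$, then
\begin{equation*}
\frac{Q}{\omega + \Vert \delta \Vert_{F}} + \underline{c}\, \vert [\delta]_{\bar{S}} \vert_1\, \leq\, \overline{c}\, \vert [\delta]_{S} \vert_1.
\end{equation*}
\end{lem}
\begin{proof}
On $[0, +\infty[$, the function $u \mapsto \eta\, u^{\beta}$ lies above its tangent at $s_{L}$, whose slope is $\tau$. So, from $\ts$ to $\theta$, the sum of the last two terms of $F_{n}$ increases by at least $\llangle K, \Phi(\theta) - \Phi(\ts) \rrangle$. Expanding $W^{t}\, \oyyi\, W$ gives
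\begin{equation*}
\Phi(\theta) = M^{t}\, \oyx + \oyxt\, M - M^{t}\, \oyy\, M + W^{t}\, \oyyi\, W.
\end{equation*}
The first three terms are linear in $\theta$ and the last one vanishes at $\ts$, whence
\begin{equation}
\label{IdSquare}
\llangle K, \Phi(\theta) - \Phi(\ts) \rrangle = 2\, \llangle M K, \dyx \rrangle - \llangle M K M^{t}, \dyy \rrangle + \tr(\oyyi\, W K W^{t}).
\end{equation}
For $0 \leq \xi \leq 1$, the matrix $\Omega_{\xi} = \oyys + \xi\, \dyy$ is positive definite and $\Omega_{\xi}^{-1} = R - \xi\, \Omega_{\xi}^{-1}\, \dyy\, R$. Since $\ln \det(\Omega_{\xi})$ has derivative $\tr(\Omega_{\xi}^{-1}\, \dyy)$,
\begin{equation}
\label{IdDet}
-\ln \det(\oyy) + \ln \det(\oyys) = -\llangle R, \dyy \rrangle + \int_0^1 \xi\, \tr(\Omega_{\xi}^{-1}\, \dyy\, R\, \dyy)\, \mathrm{d} \xi.
\end{equation}
Now $\lmax(\Omega_{\xi}) \leq \omega + \Vert \delta \Vert_{F}$, so $\tr(\Omega_{\xi}^{-1} P) \geq \tr(P)/(\omega + \Vert \delta \Vert_{F})$ for all $P \in \dS_{+}^{\, q}$. We apply this to the last terms of \eqref{IdSquare} and \eqref{IdDet}, and we collect the linear terms by means of \eqref{MatAB}, to get
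\begin{equation*}
F_{n}(\theta) - F_{n}(\ts)\, \geq\, \llangle A_{n} - \tau M L M^{t}, \dyy \rrangle + \llangle B_{n} + 2 \tau M L, \dyx \rrangle + \frac{Q}{\omega + \Vert \delta \Vert_{F}}.
\end{equation*}
The two inner products are at least $-(\lambda/c_{\lambda} + \tau \ell_{a})\, \vert \dyy \vert_1$ and $-(\mu/c_{\mu} + \tau \ell_{b})\, \vert \dyx \vert_1$, respectively. As $\ts$ vanishes on $\bar{S}$ and the diagonal of $\oyys$ lies in $S$, the $\ell_1$ penalties increase by at least
\begin{equation*}
\lambda\, \big( \vert [\dyy]_{\bar{S}} \vert_1 - \vert [\dyy]_{S} \vert_1 \big) + \mu\, \big( \vert [\dyx]_{\bar{S}} \vert_1 - \vert [\dyx]_{S} \vert_1 \big).
\end{equation*}
Adding these bounds and using $L_{n}(\theta) - L_{n}(\ts) \leq 0$ proves the lemma.
\end{proof}

\begin{lem}
\label{LemCurv}
Suppose that \eqref{Design} holds with $k - 1 \geq 3\, s_{\alpha}$. If $\vert [\delta]_{\bar{S}} \vert_1 \leq \alpha\, \vert [\delta]_{S} \vert_1$, then
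\begin{equation*}
Q\, \geq\, \omega\, \gamma_0\, \Vert \delta \Vert_{F}^2.
\end{equation*}
\end{lem}
\begin{proof}
At most $\vert S \vert$ columns of $\oyxs$ are non-zero. On the other ones $M$ vanishes, so $W$ coincides there with $[\dyx]_{\bar{S}}$. The $i$-th row $w_{i}$ of $W$ thus satisfies $\vert w_{i} \vert_1 \leq \sqrt{\vert S \vert}\, \vert w_{i} \vert_2 + u_{i}$, where $u_{i}$ is the $\ell_1$ norm of the $i$-th row of $[\delta]_{\bar{S}}$. Since $\sum_{i} u_{i} \leq \alpha \sqrt{\vert S \vert}\, \Vert \delta \Vert_{F}$ and $\alpha \geq 1$,
\begin{equation*}
\sum_{i=1}^{q} \vert w_{i} \vert_1^2\, \leq\, 2\, \alpha^2\, \vert S \vert\, \big( \Vert W \Vert_{F}^2 + \Vert \delta \Vert_{F}^2 \big).
\end{equation*}
By \eqref{CstAlpha}, $k - 1 \geq 36\, \alpha^2\, \vert S \vert\, \lmax(\sxxs)/\sigma$. Summing \eqref{Design} over the rows of $W$ then gives
\begin{align*}
\tr(W K W^{t})\, &\geq\, \Big( \frac{\sigma}{2} + \tau \lmin(L) \Big) \Vert W \Vert_{F}^2 - \frac{\sigma}{18}\, \big( \Vert W \Vert_{F}^2 + \Vert \delta \Vert_{F}^2 \big) \\
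&\geq\, \Big( \frac{\sigma}{3} + \tau \lmin(L) \Big) \Big( \Vert W \Vert_{F}^2 - \frac{1}{6}\, \Vert \delta \Vert_{F}^2 \Big).
\end{align*}
The left-hand side being non-negative, the first factor of the last line may be lowered to $2\, \omega \gamma_0$, whatever the sign of the second. By \eqref{CstNew} again, $\frac{1}{2} \Vert \dyy R^{1/2} \Vert_{F}^2 \geq 4\, \omega \gamma_0\, \Vert \dyy R\, \ts \Vert_{F}^2$. Finally, $R\, \ts = (I_{q}, M)$, so that $\delta = \dyy R\, \ts + (0, W)$. The triangle inequality and $4 a^2 + 2 b^2 \geq \frac{4}{3} (a+b)^2$ yield
\begin{equation*}
\frac{Q}{\omega \gamma_0}\, \geq\, 4\, \Vert \dyy R\, \ts \Vert_{F}^2 + 2\, \Vert W \Vert_{F}^2 - \frac{1}{3}\, \Vert \delta \Vert_{F}^2\, \geq\, \Vert \delta \Vert_{F}^2. \qedhere
\end{equation*}
\end{proof}

\subsubsection*{Proof of Theorem \ref{ThmMain}}
Condition \eqref{NbObs} implies that
\begin{equation*}
\rho_{n} < r^{*} \leq \lmin(\oyys)/2, \hsp k \geq 4\, \lceil s_{\alpha} \rceil \geq 3\, s_{\alpha} + 1 \hsp \text{and} \hsp n > x_0.
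\end{equation*}
There is thus nothing to prove unless $k \geq 2$ and $n > x_0$, two non-random conditions under which the events of Lemmas \ref{LemNoise} and \ref{LemDesign} occur together with probability at least $1 - \de^{-b_2 n} - b_3$. Suppose that they do, and that \eqref{NbObs} holds. The definition of $\Lambda$ gives $\overline{c} \leq c_{\lambda, \mu} \max\{ h_{a}, h_{b} \}$, hence $\overline{c} \sqrt{\vert S \vert} \leq \gamma_0\, \rho_{n}/2$ by Lemma \ref{LemNoise} and \eqref{Ratio}.

Let $\theta \in \Theta$ be such that $L_{n}(\theta) \leq L_{n}(\ts)$. As $Q \geq 0$, Lemma \ref{LemBasic} shows that $\vert [\delta]_{\bar{S}} \vert_1 \leq \alpha\, \vert [\delta]_{S} \vert_1$. So Lemma \ref{LemCurv} applies, and the two lemmas combine into
\begin{equation*}
\frac{\omega\, \gamma_0\, \Vert \delta \Vert_{F}^2}{\omega + \Vert \delta \Vert_{F}}\, \leq\, \overline{c}\, \sqrt{\vert S \vert}\, \Vert \delta \Vert_{F}\, \leq\, \frac{\gamma_0\, \rho_{n}}{2}\, \Vert \delta \Vert_{F}.
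\end{equation*}
Since $\rho_{n} \leq \omega$, we get $2\, \omega \Vert \delta \Vert_{F} \leq \rho_{n} (\omega + \Vert \delta \Vert_{F}) \leq \omega\, (\rho_{n} + \Vert \delta \Vert_{F})$, that is, $\Vert \delta \Vert_{F} \leq \rho_{n}$. In particular, every minimizer satisfies \eqref{Bound}. A minimizer exists because $L_{n}$ is continuous and $\{ \theta \in \Theta,\, \Vert \theta - \ts \Vert_{F} \leq \rho_{n} \}$ is compact for $\rho_{n} < \lmin(\oyys)$. \hfill \qedsymbol

\begin{rem}[Cone condition]
The cone condition bears on $\delta$ as a whole and not on each block, which is why our lower bound on $\tr(W K W^{t})$ contains a negative multiple of $\Vert \delta \Vert_{F}^2$. The blockwise bound $\tr(\dyx\, \varx\, \dyx^{\, t}) \geq \sigma \Vert \dyx \Vert_{F}^2/10$ of Lem. 5.7 of \cite{OJP21} does not hold when $p > n$. To see this, take $\dyy = \varepsilon I_{q}$ and $\dyx = \varepsilon^2 V$, with $V \neq 0$, $V \varx = 0$ and $\varepsilon$ small.
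\end{rem}

\subsection{Comparison of the constants}
\label{SecProCst}

\subsubsection*{Proof of Proposition \ref{PropCst}}
After (C1) we have $m^{*} \geq m_0$, so for (i) it is enough to check that the corrected constant $\gamma$ in \eqref{CstGamCor} is at most $\gamma_0$. First, $s_{L} = \tr(R\, \oyxs L\, \oyxts) \geq q\, \omli$ shows that $a_3^{\prime} \leq 2 \tau$. As $a_2 \leq 2$, this gives $\omega \gamma \leq \sigma/20 + \tau \lmin(L)/2$. Next, $\nu = \Vert \oyxs \Vert_2^2/\lmin(\oyys)$ satisfies
\begin{equation*}
\Vert R^{1/2}\, \ts \Vert_2^2 \leq \omega + \nu, \hsp 4\, \sigma\, \nu \leq \omss \hsp \text{and} \hsp 4\, \lmin(L)\, \nu \leq \omls.
\end{equation*}
Hypothesis \eqref{H1} forces $q \leq p$, and $\omli \leq \omls$, so $a_3^{\prime} \leq \eta \beta\, (p\, \omls)^{\beta-1} \epsilon_{L}$. Together with $a_2 \leq \epsilon_{S}$, this gives $a_2\, \omss + a_3^{\prime}\, \omls \leq 1 - a_1$. Consequently,
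\begin{equation*}
\omega \gamma\, \Vert R^{1/2}\, \ts \Vert_2^2\, \leq\, \omega^2 \gamma + \omega \gamma\, \nu\, \leq\, \frac{a_1}{8} + \frac{a_2\, \omss}{160} + \frac{a_3^{\prime}\, \omls}{16}\, \leq\, \frac{1}{8},
\end{equation*}
and $\gamma \leq \gamma_0$. For (ii), multiply $(\epsilon_{S}, \epsilon_{L})$ by $0 < \xi \leq 1$. The pair remains admissible, and \eqref{CstGam} is a positive continuous function of $\xi$ that tends to 0 with $\xi$. The intermediate value theorem concludes. \hfill \qedsymbol

\subsection{Study of the example}
\label{SecProEx}

\subsubsection*{Proof of Proposition \ref{PropEx}}
Here $\vert S \vert = 2$, $s_{L} = \ell_{a} = 1$, $\ell_{b} = 2$, $\tau = 2/n$, $\omli = 1/4$, $\omls = 4$, $\omss = 4 \sigma$, and $r^{*}$ is an absolute constant. We find $a_1 \geq 0.64$, $a_2 = 2/201$ and $a_3 = 1/201$. If (C2) or (C3) is omitted, then $\gamma \geq 1/804$ and $m \leq 3$. If only (C1) is omitted, then $\gamma \geq \sigma/4020$ and $m = 2 \sigma$. In all cases $m/\gamma \leq 8040$, so for $n \geq 2$,
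\begin{equation*}
\rho_{n} \leq C \sqrt{(\ln n)/n}
\end{equation*}
with an absolute constant $C \geq 1$. Fix $\sigma < 1/(9\, C^2)$ and let $n \rightarrow +\infty$.

By the central limit theorem, $\sqrt{n}\, A_{n}$ converges in distribution to $\cN(0, 2 + 4 \sigma)$. Given $E_1, \hdots, E_{n}$, the $n$ entries of $B_{n}$ are independent $\cN(0, 4 \sigma \sum_{i} E_{i}^2/n^2)$. Given the first predictor, the last $n-1$ entries of $\varx e_1$ are independent $\cN(0, \sigma\, (\varx)_{11}/n)$. It follows that, in probability,
\begin{equation}
\label{Lim}
h_{b}\, \sqrt{n/\ln n}\, \rightarrow\, \sqrt{8 \sigma} \hsp \text{and} \hsp \vert \varx e_1 \vert_2\, \rightarrow\, \sqrt{2}\, \sigma.
\end{equation}
Thus $\tau$ is negligible compared to $h_{a}$ and $h_{b}$, $\alpha = O_{\dP}(\sqrt{\ln n})$ and $n_0 = O_{\dP}(\ln^2 n)$. With probability tending to 1, we then have $(\lambda, \mu, \eta) \in \Lambda$ and $n > n_0$.

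Suppose that a minimizer satisfies \eqref{Bound}, with $n$ so large that $\rho_{n} \leq 1/2$. Then $\widehat{M} = \widehat{\Omega}_{yx}/\widehat{\Omega}_{yy}$ is such that $\vert \widehat{M} - M \vert_2 \leq 3\, \rho_{n}$, and the first entry of $\widehat{\Omega}_{yx}$ is positive. The derivative of $L_{n}$ with respect to this entry vanishes, and the structural penalty contributes a non-negative amount to it. Hence
\begin{equation*}
B_{n}\, e_1 + 2\, (\widehat{M} - M)\, \varx e_1 + \mu\, \leq\, 0.
\end{equation*}
As $\mu = 2 h_{b}$, we obtain $h_{b} \leq 6\, \rho_{n}\, \vert \varx e_1 \vert_2$. By \eqref{Lim}, the probability of this inequality tends to 0, since $\sqrt{8 \sigma} > 6 \sqrt{2}\, C \sigma$. \hfill \qedsymbol

\appendix
\section{Some constants}

We list the constants of \cite{OJP21} in our notation. The gradient of the structural penalty at $\ts$ is controlled by
\begin{equation}
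\label{CstL}
\ell_{a} = \vert M L M^{t} \vert_{\infty} \hsp \text{and} \hsp \ell_{b} = 2\, \vert M L \vert_{\infty}.
\end{equation}
The weights in Lemma \ref{LemBasic} are
\begin{equation}
\label{CstC}
\begin{aligned}
\overline{c} &= \max\left\{ \lambda + \frac{\lambda}{c_{\lambda}} + \tau \ell_{a},\ \mu + \frac{\mu}{c_{\mu}} + \tau \ell_{b} \right\}, \\
\underline{c} &= \min\left\{ \lambda - \frac{\lambda}{c_{\lambda}} - \tau \ell_{a},\ \mu - \frac{\mu}{c_{\mu}} - \tau \ell_{b} \right\},
\end{aligned}
\end{equation}
and $\underline{c} \geq 0$ on $\Lambda$. They determine
\begin{equation}
\label{CstAlpha}
\alpha = \frac{\overline{c}}{\underline{c}} \hsp \text{and} \hsp s_{\alpha} = \vert S \vert \left[ 1 + \frac{12\, \alpha^2\, \lmax(\sxxs)}{\sigma} \right].
\end{equation}
The statement of the theorem also involves
\begin{equation}
\label{CstClm}
c_{\lambda, \mu} = \max\left\{ \frac{(c_{\lambda}+1)\, d_{\lambda}}{c_{\lambda}} + e_{\lambda},\ \frac{(c_{\mu}+1)\, d_{\mu}}{c_{\mu}} + e_{\mu} \right\}
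\end{equation}
and, with $G_{S} = \oyxs\, \sxxs\, \oyxts$ and $G_{L} = \oyxs\, L\, \oyxts$, the radius
\begin{multline}
\label{CstR}
r^{*} = \min\Bigg\{ \frac{\lmin(\oyys)}{2},\ \frac{2 \sqrt{2}\, (\sqrt{10} - \sqrt{7})}{3 \sqrt{15}} \sqrt{\frac{\lmax(G_{S})}{\lmax(\sxxs)}}, \\
\frac{\lmin(G_{L})}{4\, \Vert L\, \oyxts \Vert_2},\ (\sqrt{2} - 1) \sqrt{\frac{\lmax(G_{L})}{\lmax(L)}} \Bigg\}.
\end{multline}

The remaining constants only serve in Propositions \ref{PropCst} and \ref{PropEx}. Let
\begin{equation*}
\omli = \frac{\lmin(G_{L})}{4\, \omega}, \hsp \omls = \frac{4\, \lmax(G_{L})}{\lmin(\oyys)}, \hsp \omss = \frac{4\, \lmax(G_{S})}{\lmin(\oyys)}
\end{equation*}
and, for $\epsilon_{S}, \epsilon_{L} > 0$,
\begin{equation*}
a_1 = 1 - \epsilon_{S}\, \omss - \eta \beta\, p^{\, \beta-1}\, \omls^{\, \beta}\, \epsilon_{L}, \hsp a_2 = \frac{2\, \epsilon_{S}}{2 + \epsilon_{S}}, \hsp a_3 = \eta \beta\, (p\, \omli)^{\beta-1} \frac{2\, \epsilon_{L}}{2 + \epsilon_{L}}.
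\end{equation*}
The values printed in \cite{OJP21} are
\begin{equation}
\label{CstM}
m^{*} = \vert \diag(\sxxs) \vert_{\infty} + \vert \diag(M\, \sxxs\, M^{t}) \vert_{\infty}
\end{equation}
and
\begin{equation}
\label{CstGam}
\gam = \min\left\{ \frac{a_1}{8\, \omega^2},\ \frac{a_2\, \lmin(L)}{4\, \omega} + \frac{a_3\, \sigma}{40\, \omega} \right\}.
\end{equation}
Correction (C1) turns the first term of \eqref{CstM} into $m_0$, while (C2) and (C3) turn \eqref{CstGam} into
\begin{equation}
\label{CstGamCor}
\min\left\{ \frac{a_1}{8\, \omega^2},\ \frac{a_3^{\prime}\, \lmin(L)}{4\, \omega} + \frac{a_2\, \sigma}{40\, \omega} \right\} \hsp \text{with} \hsp a_3^{\prime} = \eta \beta\, (q\, \omli)^{\beta-1} \frac{2\, \epsilon_{L}}{2 + \epsilon_{L}}.
\end{equation}

\end{document}
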